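# HORSESHOES AND A SHARP GAP CONDITION IN PRINCIPAL SINGULAR SUBSPACE NETWORKS WITH NEARLY ORTHONORMAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The asymmetry $\alpha$ of a singular subspace network with weights $L,R$ and cross-correlation matrix $C$ is the spectral norm of $L^TCR-R^TC^TL$. It is conserved by the averaged learning equations. We compare it with the gap $\gamma$ between the $p$-th and $(p+1)$-th singular values, where $p$ is the number of neurons. If the weights remain orthonormal to within $\delta$ and $\alpha<(1-4\delta)\gamma$, then the subspace error either decays exponentially or eventually stays above $1/2$. For $p\ge2$ this condition is asymptotically sharp. Given any $\delta>0$ and any ratio $\alpha/\gamma\in(1,2)$, there is an open set of matrices for which the flow has a Smale horseshoe with weights orthonormal to within $\delta$. On the horseshoe, the principal subspaces are approached and lost in any prescribed pattern. Nearly orthonormal horseshoes also exist for every $m\times n$ matrix with sufficiently many distinct singular values within a factor of two of one another, whenever $2\le p<n\le m$. All these horseshoes are of saddle type.

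## 1. INTRODUCTION

Let $C\in\mathbb R^{m\times n}$, $m\ge n$, be the cross-correlation matrix of two centered signals. Write $s_1\ge\dots\ge s_n$ for its singular values and $u_i,v_i$ for its left and right singular vectors. A network of $p<n$ neurons estimates the principal singular subspaces, $\mathrm{span}(u_1,\dots,u_p)$ and $\mathrm{span}(v_1,\dots,v_p)$, by the column spaces of weights $L\in\mathbb R^{m\times p}$ and $R\in\mathbb R^{n\times p}$. The averaged learning equations are

$$\dot L=(I-LL^T)CR,\qquad \dot R=(I-RR^T)C^TL. \tag{1}$$

For $p=1$ this is the cross-coupled Hebbian rule of Diamantaras and Kung [2].

Elfadel [1] found two invariant sets on which the multineuron flow is simple. If $L$ and $R$ have orthonormal columns, then $-\mathrm{tr}(L^TCR)$ decreases along nonconstant trajectories. If $L^TCR$ is symmetric, the flow reduces to a matrix Riccati equation. We ask how far from these two sets simple behavior persists.

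With $\|\cdot\|$ the spectral norm, define

$$T_\delta=\{(L,R):\ \|L^TL-I\|\le\delta,\ \|R^TR-I\|\le\delta\},$$
$$\alpha=\|L^TCR-R^TC^TL\|,\qquad \gamma=s_p-s_{p+1}.$$

The two sets of [1] are $T_0$ and $\{\alpha=0\}$. When $\gamma>0$, the *subspace error* $E\in[0,1]$ is the largest distance from a unit vector in the column space of $L$ or of $R$ to the corresponding principal subspace.

In Section 2 we show that a trajectory which stays in $T_\delta$ and has $\alpha<(1-4\delta)\gamma$ cannot approach and lose the principal subspaces indefinitely. In Section 3 we show that, for $p\ge2$ and suitable $C$, it can do so chaotically, with $\delta>0$ arbitrarily small and $\alpha/\gamma$ arbitrarily close to $1$. The threshold valid for all $C$ is therefore $\alpha/\gamma=1$ in the limit $\delta\downarrow0$. The construction needs only a cluster of three singular values, so it also yields chaos for every sufficiently large matrix with simple singular values and a prescribed bound on its condition number. We know of no earlier proof of chaos in (1).

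## 2. ASYMMETRY BELOW THE GAP

### 2.1. Stacked Equations

Split $L^TCR=S+A$ into its symmetric and skew-symmetric parts, so that $\alpha=2\|A\|$, and put

$$W=\begin{bmatrix}L\\R\end{bmatrix},\qquad K=\begin{bmatrix}0&C\\C^T&0\end{bmatrix},\qquad J=\begin{bmatrix}I_m&0\\0&-I_n\end{bmatrix}.$$

Then

$$W^TKW=2S,\qquad W^TJKW=2A. \tag{2}$$

Differentiating $L^TCR$ as in [1, Section 3.2] gives

$$\dot W=KW-WS-JWA,\qquad \dot S=W^TK^2W-2S^2+2A^2,\qquad \dot A=0. \tag{3}$$

In particular, $\alpha$ is conserved.

Without the term $JWA$, the matrix $W/\sqrt2$ would follow Oja's flow for $K$. The Riccati theory of Oja's flow was developed by Yan, Helmke and Moore [3]. Tsuzuki and Ohki [4] extended it to general square matrices and applied it to singular subspaces through $K$. These results do not cover $A\ne0$, for which we have the following.

**Proposition 1** *Let $1\le p<n$ and $0\le\delta<1/4$. Suppose that a trajectory of (1) stays in $T_\delta$ for all $t\ge0$ and that*

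$$\alpha<(1-4\delta)\gamma.$$

*Then either $E(t)\to0$ exponentially, or $E(t)>1/2$ for all sufficiently large $t$.*

The second alternative occurs, for example, at equilibria spanning nonprincipal singular subspaces.

We first collect some estimates. On $T_\delta$,

$$2(1-\delta)I\le W^TW\le2(1+\delta)I,\qquad \|\Pi J\Pi\|\le\delta, \tag{4}$$

where $\Pi$ is the orthogonal projection onto the column space of $W$. The last bound holds because $\big||L\xi|^2-|R\xi|^2\big|\le\delta(|L\xi|^2+|R\xi|^2)$. The first two give, for all $\xi\in\mathbb R^p$,

$$|WA\xi|\le b\,|W\xi|,\qquad b=\frac\alpha2\sqrt{\frac{1+\delta}{1-\delta}}. \tag{5}$$

Since $(1+3\delta)(1-4\delta)\le1-\delta$, the hypothesis implies

$$\kappa:=\gamma/2-(1+3\delta)b>0.$$

Set $\mu=(s_p+s_{p+1})/2$. Let $P_+$, $P_-$ and $P_0$ be the spectral projections of $K$ for $[s_p,\infty)$, $(-\infty,-s_p]$ and $[-s_{p+1},s_{p+1}]$. The matrix $P_0$ is block diagonal, and its blocks project onto the orthogonal complements of the two principal subspaces. Hence $P_0$ commutes with $J$, and

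$$|P_0W\xi|\le E\,|W\xi|,\qquad E\le\|P_0W\|/\sqrt{1-\delta}. \tag{6}$$

### 2.2. Invariant Cones

We use the quadratic cone method from the theory of inertial manifolds. There, the sharp requirement that a gap exceed twice the size of the perturbation is due to Miklavčič and Romanov; see [5].

Let $\mathcal W$ be the $p$-dimensional space of functions $w(t)=W(t)\xi(t)$ with $\dot\xi=S\xi$. Evaluation at time $t$ identifies $\mathcal W$ with the column space of $W(t)$. By (3) and (5),

$$|\dot w-Kw|\le b|w|.$$

For $\sigma=\pm\mu$, let $\mathcal W_\sigma$ be the subspace on which $\int_0^\infty e^{-2\sigma t}|w|^2dt<\infty$. Thus $\mathcal W_{-\mu}\subset\mathcal W_\mu$. Define

$$Q_\mu=P_+-P_0-\tfrac13P_-,\qquad Q_{-\mu}=\tfrac13P_++P_0-P_-.$$

**Lemma 1** *Let $\sigma=\pm\mu$, and let $Q$ be either $Q_\sigma$ or $K-\sigma I$.*

*(a) If $0\ne w\in\mathcal W_\sigma$, then $w^TQw<0$ for all $t$.*

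*(b) If $w\in\mathcal W\setminus\mathcal W_\sigma$, then $w^TQw>0$ for all large $t$.*

*(c) For all large $t$, the form $Q$ is nondegenerate on the column space of $W(t)$, with exactly $\dim\mathcal W_\sigma$ negative squares.*

**Proof:** Put $q_t(w)=e^{-2\sigma t}w(t)^TQw(t)$. Then

$$\tfrac12e^{2\sigma t}\dot q_t\ge w^TQ(K-\sigma I)w-b|Qw||w|.$$

If $Q=K-\sigma I$, then $|Qw|\ge\frac\gamma2|w|$, so the right side is at least $\frac\gamma2\kappa|w|^2$. If $Q=Q_\sigma$, then $\|Q\|=1$ and $Q(K-\sigma I)\ge\frac\gamma2I$, because $(s_p+\mu)/3\ge\gamma/2$. The right side is then at least $\kappa|w|^2$.

In both cases $\dot q_t\ge c_0e^{-2\sigma t}|w|^2$ with $c_0>0$. In (a), $q_t(w)$ is strictly increasing and integrable, hence negative. In (b), it tends to $+\infty$.

For (c), fix a complement of $\mathcal W_\sigma$. The open sets $\{q_t>0\}$ increase with $t$ and cover its unit sphere. By compactness, $q_t$ is eventually positive definite on this complement. It is negative definite on $\mathcal W_\sigma$ by (a), which proves (c). ■

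### 2.3. Lyapunov-like Function

**Proof of Proposition 1:** Suppose first that there is some $w\in\mathcal W_\mu\setminus\mathcal W_{-\mu}$. For large $t$, Lemma 1 gives

$$0<w^T(Q_{-\mu}-Q_\mu)w=\tfrac83|P_0w|^2-\tfrac23|w|^2.$$

By (6), $E(t)>1/2$.

Otherwise $\mathcal W_\mu=\mathcal W_{-\mu}$. Apply Lemma 1(c) to $K-\mu I$ and $K+\mu I$. For large $t$, the compression of $K$ to the column space of $W$ then has no eigenvalue in $[-\mu,\mu]$. We consider only such $t$, so that

$$|\Pi KW\xi|\ge\mu|W\xi|. \tag{7}$$

From $\Pi KW=2W(W^TW)^{-1}S$ and (4), we also have

$$\frac{2|S\xi|^2}{1+\delta}\le|\Pi KW\xi|^2\le\frac{2|S\xi|^2}{1-\delta}. \tag{8}$$

Hence $S$ is invertible and $\|S^{-1}\|\le1/((1-\delta)\mu)$.

Put $W_0=P_0W$ and consider the bounded function

$$\Psi=-\mathrm{tr}(W_0S^{-1}W_0^T).$$

To differentiate it, introduce

$$B=S^{-1}W_0^T,\quad V=WB,\quad U=WAB,\quad N=\Pi KV,\quad N_\perp=KV-N.$$

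For the rest of this proof, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. By (5), (7) and (8),

$$|U|\le b|V|\le\mu|V|\le|N|,\qquad |W_0|\le|N|. \tag{9}$$

We have $\dot W_0=KW_0-W_0S-JW_0A$, and (2) gives $2W_0=V^TKW=N^TW$. Using (3),

$$
\begin{aligned}
\dot\Psi&=-2\,\mathrm{tr}(\dot W_0B)+\mathrm{tr}(B^T\dot SB)\\
&=|N|^2+\big(|N_\perp|^2-2|AB|^2\big)-\langle N,VK\rangle+\langle N,UJ\rangle.
\end{aligned}\tag{10}
$$

The second identity in (2) controls the term in parentheses. Together with (4), it gives

$$2|AB|^2=\langle JU,KV\rangle\le\delta|U||N|+|U||N_\perp|.$$

Doubling and using $2|U||N_\perp|\le|U|^2+|N_\perp|^2$, we obtain

$$|N_\perp|^2-2|AB|^2\ \ge\ 2|AB|^2-|U|^2-2\delta|U||N|\ \ge\ -3\delta|U||N|.$$

The last step uses $2|AB|^2\ge(1-\delta)|U|^2$ and $|U|\le|N|$.

Next, $V=VP_0$ implies $|VK|\le s_{p+1}|V|$. Since $s_{p+1}+(1+3\delta)b=\mu-\kappa$, equations (9) and (10) yield

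$$\dot\Psi\ \ge\ |N|^2-(\mu-\kappa)|N||V|\ \ge\ \frac\kappa\mu|W_0|^2\ \ge\ (1-\delta)\kappa|\Psi|.$$

A bounded function satisfying this inequality is nonpositive and tends to zero exponentially. Therefore

$$\int_t^\infty|W_0|^2\le\frac\mu\kappa|\Psi(t)|$$

also decays exponentially. Finally, $W_0$ solves a linear equation with bounded coefficients, so $|W_0(t)|^2$ is at most a constant times $\int_t^{t+1}|W_0|^2$. By (6), $E(t)\to0$ exponentially. ■

## 3. ASYMMETRY ABOVE THE GAP

### 3.1. Horseshoes

By a *horseshoe* we mean a compact invariant set on which the flow is a suspension of the shift on $\{0,1\}^{\mathbb Z}$. Each orbit is divided into consecutive time intervals labeled $0$ or $1$, and every sequence of labels occurs. A horseshoe has positive topological entropy and contains infinitely many periodic orbits.

**Proposition 2** *Let $1<\lambda<2$ and $0<\delta<1$. There is $c\in(0,1)$, depending only on $\lambda$ and $\delta$, with the following property. Let $2\le p<n$, and suppose that $C$ has three distinct positive singular values satisfying*

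$$|s_i-s_j|\le c\,|s_j-s_k|,\qquad |s_j-s_k|\le c\,s_j. \tag{11}$$

*(a) The flow (1) has a horseshoe in $T_\delta$ on which $\alpha=\lambda|s_j-s_k|$.*

*(b) If $(i,j,k)=(p-1,p,p+1)$, so that $\alpha=\lambda\gamma$, the horseshoe can be chosen so that:*

- *$E<\delta$ throughout every interval labeled $0$;*
- *$E>\sqrt{\lambda(2-\lambda)}-\delta$ at some time in every interval labeled $1$;*
- *$E\equiv0$ on the orbit whose labels are all $0$.*

In case (b), choose future labels containing infinitely many ones and arbitrarily long runs of zeros. The resulting trajectory stays in $T_\delta$ and satisfies

$$\liminf_{t\to\infty}E(t)=0,\qquad \limsup_{t\to\infty}E(t)\ge\sqrt{\lambda(2-\lambda)}-\delta.$$

For small $\delta$, both alternatives of Proposition 1 fail. Condition (11) holds on a nonempty open set of matrices. Thus, for $p\ge2$, the factor $1-4\delta$ cannot be replaced by any number greater than $1$, however small $\delta>0$ is. Just above the threshold the excursions are nearly maximal, since $\sqrt{\lambda(2-\lambda)}\to1$ as $\lambda\downarrow1$.

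The proof occupies Sections 3.2 to 3.5.

### 3.2. Two-Neuron Equations

Put $\bar s=(s_i+s_j)/2$, and define $\varepsilon$ and $\eta$ by

$$\hat C:=\frac{\mathrm{diag}(s_j,s_i,s_k)}{\bar s}=I-\varepsilon D,\qquad D=\mathrm{diag}(\eta,-\eta,1).$$

By (11), both $\varepsilon$ and $\eta$ are nonzero and $O(c)$. Either may be negative.

Let $U_3=[u_j,u_i,u_k]$ and $V_3=[v_j,v_i,v_k]$. Let $U_*$ and $V_*$ contain $p-2$ further matching singular vectors, which exist because $p<n$. For $f,g\in\mathbb R^3$, set

$$L=[U_3f,\ U_3g,\ U_*],\qquad R=[-V_3f,\ V_3g,\ V_*]. \tag{12}$$

Substitution in (1) shows that this family is invariant. With time measured in units of $1/\bar s$,

$$\dot f=-(I-ff^T-gg^T)\hat Cf,\qquad \dot g=(I-ff^T-gg^T)\hat Cg.$$

The only possibly nonzero entries of $A$ are $A_{12}=-A_{21}=\bar s\,f^T\hat Cg$. We may therefore restrict to the invariant level set

$$f^T\hat Cg=\varepsilon a. \tag{13}$$

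There $\alpha=2a\bar s|\varepsilon|$, while $|s_j-s_k|=\bar s|\varepsilon|(1-\eta)$. The required asymmetry corresponds to $a=\lambda(1-\eta)/2$. Until the end of the proof, we treat $(a,\varepsilon,\eta)$ as independent parameters near $(\lambda/2,0,0)$. In particular, $1/2<a<1$.

On (13), the equations become

$$
\begin{aligned}
\dot f&=(f^T\hat Cf-1)f+\varepsilon(Df+ag),\\
\dot g&=-(g^T\hat Cg-1)g-\varepsilon(Dg+af).
\end{aligned}\tag{14}
$$

They are preserved by $(f,g)\mapsto(Of,Og)$ for every orthogonal $O$ commuting with $D$. Exchanging $f$ and $g$ reverses time.

### 3.3. Slow Manifold

Let $S_{3,2}$ be the Stiefel manifold of orthonormal pairs $(x,y)$ in $\mathbb R^3$. Near it, the polar decomposition gives coordinates

$$f=\rho_1x+\beta y,\qquad g=\beta x+\rho_2y.$$

Equation (13) reads $\beta(\rho_1+\rho_2)=\varepsilon(a+f^TDg)$. By the implicit function theorem, it determines $\beta=O(\varepsilon)$ smoothly. Hence (14) is a smooth family of vector fields in $(x,y,\rho_1,\rho_2)$. At $\varepsilon=0$,

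$$\dot x=\dot y=0,\qquad \dot\rho_1=(\rho_1^2-1)\rho_1,\qquad \dot\rho_2=-(\rho_2^2-1)\rho_2.$$

The set $\rho_1=\rho_2=1$ is a compact manifold of equilibria with normal eigenvalues $2$ and $-2$.

We use the following persistence theorem [6, 7]. Suppose that a member of a smooth family of vector fields has a compact boundaryless manifold of equilibria, with no normal eigenvalue on the imaginary axis. Then, for nearby parameters, the complete orbits contained in a fixed small neighborhood form a graph over that manifold. The graph can be taken $C^4$, jointly in the point and the parameters.

We obtain an invariant graph $\rho=\rho(x,y;a,\varepsilon,\eta)$ that equals $(1,1)$ at $\varepsilon=0$. It is the maximal invariant set in a symmetric neighborhood, so it inherits the symmetries of (14). On the graph, $f-x$ and $g-y$ are $O(\varepsilon)$ in $C^1$, and

$$(\dot x,\dot y)=\varepsilon F(x,y;a,\varepsilon,\eta),\qquad F\in C^3.$$

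In particular, $\dot f=\dot x+O(\varepsilon^2)$ and $\dot g=\dot y+O(\varepsilon^2)$.

Apply $I-xx^T$ to the first line of (14) and $I-yy^T$ to the second. The first term on each right side becomes $O(\varepsilon^2)$. Thus, at $\varepsilon=0$, the field $F$ is

$$x'=(I-xx^T)Dx+ay,\qquad y'=-(I-yy^T)Dy-ax, \tag{15}$$

where a prime denotes differentiation with respect to the time $\tau$ of $F$.

Let $\nu=x_1y_2-x_2y_1$, so that $x_3^2+y_3^2+\nu^2=1$. The circle $\Gamma=\{\nu=1\}$ is a component of the fixed set of the symmetry $\mathrm{diag}(1,1,-1)$, and is therefore invariant for all parameters. At $\varepsilon=\eta=0$ it is a periodic orbit, and the linearized equations for $(x_3,y_3)$ have matrix

$$\begin{bmatrix}1&a\\-a&-1\end{bmatrix}.$$

The eigenvalues are $\pm\omega$, where $\omega=\sqrt{1-a^2}$. Hence $\Gamma$ is a hyperbolic periodic orbit of $F$ for all nearby parameters.

### 3.4. Closed-Form Homoclinic Orbits

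Take $\varepsilon=0$. Put $X=x_1+\mathrm ix_2$ and $Y=y_1+\mathrm iy_2$, and define on $\{\nu>0\}$

$$G=\frac{a+x_3y_3}{\nu}.$$

Write $\Delta=y^TDy-x^TDx=y_3^2-x_3^2-\eta\,\mathrm{Re}(X^2-Y^2)$. From (15),

$$(x_3y_3)'=\Delta\,x_3y_3+a(y_3^2-x_3^2),\qquad \nu'=\Delta\,\nu+2\eta\,\mathrm{Im}(XY).$$

Consequently,

$$G'=\frac\eta\nu\Big(a\,\mathrm{Re}(X^2-Y^2)-2G\,\mathrm{Im}(XY)\Big). \tag{16}$$

Now take $\eta=0$ as well, so that $G$ is conserved. On $0<\nu<1$, use Euler angles $\psi,\chi$ defined by

$$x_3+\mathrm iy_3=\sqrt{1-\nu^2}\,e^{\mathrm i\psi},$$
$$X=e^{\mathrm i\chi}(\nu\cos\psi-\mathrm i\sin\psi),\qquad Y=e^{\mathrm i\chi}(\nu\sin\psi+\mathrm i\cos\psi),$$

and put $\theta=-2\psi-\pi/2$. Differentiating $x_3+\mathrm iy_3$ and $X^2+Y^2=(\nu^2-1)e^{2\mathrm i\chi}$ along (15) gives

$$\nu'=\nu(1-\nu^2)\sin\theta,\qquad \theta'=2a-(1+\nu^2)\cos\theta,\qquad \chi'=\nu\cos\theta. \tag{17}$$

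In these coordinates,

$$G-a=\frac{1-\nu}{\nu}\Big(a-\frac{1+\nu}2\cos\theta\Big).$$

Hence the cylinder

$$\mathcal H=\{(1+\nu)\cos\theta=2a,\ \ |\theta|<\arccos a\}$$

is invariant. On it, $0<2a-1\le\nu<1$ and $\theta'=\nu(1-\nu)\cos\theta>0$. Every orbit in $\mathcal H$ therefore tends to $\Gamma$ in both time directions, and $\mathcal H$ is a common branch of the stable and unstable manifolds of $\Gamma$. This is where $a>1/2$, or equivalently $\lambda>1$, is needed.

Along the orbit in $\mathcal H$ through $\theta=0$, $\chi=\chi_0$, introduce a new time $r$ with $dr=2\nu\,d\tau$ and $r=0$ at that point. Equations (17) give

$$\frac{d\theta}{dr}=\cos\theta-a,\qquad 2\chi-\theta=2\chi_0+ar. \tag{18}$$

The function $z=1/(\cos\theta-a)$ satisfies $z_{rr}=\omega^2z-a$, with $z(0)=1/(1-a)$ and $z_r(0)=0$. Thus $z=(a+\cosh\omega r)/\omega^2$, and

$$\frac{1-\nu}{\nu}=\frac2{az-1}=\frac{2\omega^2}{a(\cosh\omega r+\cos\varphi)},\qquad \cos\varphi=2a-\frac1a. \tag{19}$$

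Since $1/2<a<1$, we may take $0<\varphi<\pi$.

### 3.5. Splitting of the Homoclinic Cylinder

We now apply the Poincaré–Melnikov method [8]. Time reversal makes the conclusion uniform, so that no relation between the sizes of $\varepsilon$ and $\eta$ is required.

**Lemma 2** *For $(a,\varepsilon,\eta)$ sufficiently close to $(\lambda/2,0,0)$ with $\eta\ne0$, the orbit $\Gamma$ of $F$ has a transverse homoclinic orbit. This orbit passes through a point at which $\nu\to\lambda-1$ as the parameters tend to $(\lambda/2,0,0)$.*

**Proof:** Consider the section $x_3=-y_3>0$, that is, $\theta=0$, near $\nu=2a-1$. It is transverse to the flow. At $\nu=2a-1$ we have $\partial G/\partial\nu=(a-1)/\nu\ne0$, so $(\chi,G)$ are coordinates on the section. The unstable and stable branches continuing $\mathcal H$ first meet it in graphs $G=G^u(\chi)$ and $G=G^s(\chi)$. These are $C^2$ jointly in $\chi$ and the parameters.

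When $\eta=0$, rotation about the third axis is a symmetry for every $\varepsilon$, so $G^u$ and $G^s$ are constant in $\chi$. The map

$$(x,y)\mapsto(Oy,Ox),\qquad O=\mathrm{diag}(1,-1,-1),$$

reverses time and preserves $\Gamma$, the section and $G$. It exchanges the two graphs, so the two constants agree. It follows that

$$G^u-G^s=\eta\,M(\chi;a,\varepsilon,\eta),\qquad M\in C^1.$$

To compute $M$ at $\varepsilon=\eta=0$, note that $G=a$ on $\Gamma$. For $\varepsilon=0$, the difference $G^u-G^s$ is therefore the integral of (16) over the backward unstable half-orbit plus its integral over the forward stable half-orbit. The expression in parentheses in (16) vanishes on $\Gamma$, and these half-orbits approach $\Gamma$ exponentially, uniformly for small $\eta$. We may thus divide by $\eta$ and pass to the limit by dominated convergence.

On $\mathcal H$, where $G=a$, the expression in parentheses equals

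$$a\,\mathrm{Re}\big[(X+\mathrm iY)^2\big]=a(1-\nu)^2\sin(2\chi-\theta),$$

because $X+\mathrm iY=(\nu-1)e^{\mathrm i(\chi+\psi)}$. Using (18) and (19),

$$
\begin{aligned}
M(\chi_0;a,0,0)&=\frac a2\int_{-\infty}^{\infty}\Big(\frac{1-\nu}\nu\Big)^2\sin(2\chi_0+ar)\,dr\\
&=\frac{2\omega^4}{a}\,\sin2\chi_0\int_{-\infty}^{\infty}\frac{\cos ar}{(\cosh\omega r+\cos\varphi)^2}\,dr.
\end{aligned}
$$

The last integral is strictly positive. Indeed, the classical formula [9, 3.983]

$$\int_{-\infty}^\infty\frac{\cos\zeta r}{\cosh r+\cos\varphi}\,dr=\frac{2\pi\sinh\varphi\zeta}{\sin\varphi\,\sinh\pi\zeta},\qquad 0<\varphi<\pi,$$

shows that $1/(\cosh\omega r+\cos\varphi)$ has an everywhere positive Fourier transform. The transform of its square is a convolution of positive functions, and so is positive too.

Hence $M(\cdot\,;\lambda/2,0,0)$ has a simple zero at $\chi_0=0$. This zero persists for nearby parameters. When $\eta\ne0$, it gives a transverse intersection of the two graphs, at a point where $\nu$ is close to $\lambda-1$. ■

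**Proof of Proposition 2:** We use the homoclinic theorem of Smale and Shilnikov [10, 11]. If a hyperbolic periodic orbit $\Gamma$ of a $C^3$ vector field has a transverse homoclinic orbit $h$, then every neighborhood of $\Gamma\cup h$ contains a horseshoe. The label $0$ corresponds to one turn near $\Gamma$, and the label $1$ to one passage along a long arc of $h$ containing any given point of $h$. The closeness can be prescribed, and the zero sequence corresponds to $\Gamma$.

Take $a=\lambda(1-\eta)/2$ and $c$ small. Lemma 2 gives a horseshoe of $F$, and hence of $\varepsilon F$, for either sign of $\varepsilon$. The slow manifold and (12) embed it in the flow (1), with $\alpha=\lambda|s_j-s_k|$. Since $(f,g)=(x,y)+O(\varepsilon)$, it lies in $T_\delta$. Every smallness condition concerns only system (14), so $c$ does not depend on $m$, $n$ or $p$. This proves (a).

For (b), let $U_*$ and $V_*$ consist of the first $p-2$ singular vectors. Since $\mathrm{span}(f,g)=\mathrm{span}(x,y)$,

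$$E=\sqrt{x_3^2+y_3^2}=\sqrt{1-\nu^2}.$$

This vanishes on $\Gamma$. At the homoclinic point of Lemma 2, it is as close as we wish to $\sqrt{1-(\lambda-1)^2}=\sqrt{\lambda(2-\lambda)}$. Choosing the horseshoe sufficiently close to $\Gamma\cup h$ proves (b). ■

### 3.6. Large Matrices

Condition (11) looks special, but a crowded spectrum cannot avoid it.

**Proposition 3** *For every $\delta\in(0,1)$ there is an integer $n_0$ with the following property. If $C$ has at least $n_0$ distinct singular values in an interval $[s,2s]$ with $s>0$, then for every $2\le p<n$ the flow (1) has a horseshoe in $T_\delta$ on which $\alpha\le\delta s$.*

**Proof:** Take $c$ from Proposition 2 with $\lambda=3/2$, and decrease it so that $c\le\delta/2$. Put $\ell=\lceil1/c\rceil$ and $n_0=\ell(2\ell+1)$.

Divide $[s,2s]$ into $\ell$ equal parts. One part contains $2\ell+1$ distinct singular values, whose spread $d$ is at most $cs$. Two of them, $s_i$ and $s_j$, differ by at most $d/(2\ell)\le cd/2$. One of the two extreme values, $s_k$, is at distance at least $d/2$ from $s_j$. These three values are distinct and satisfy (11). Proposition 2(a) gives a horseshoe with $\alpha\le\frac32cs\le\delta s$. ■

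In particular, the conclusion holds for every matrix with simple singular values and $s_1/s_n\le2^q$, where $q$ is a positive integer, as soon as $n\ge qn_0$.

## 4. CONCLUSION

For trajectories with nearly orthonormal weights, the ratio of the conserved asymmetry to the singular value gap determines whether the principal subspaces can be approached and lost indefinitely. Below $1-4\delta$, this is impossible for every $C$. At every ratio in $(1,2)$ and for $p\ge2$, it happens chaotically for an open set of $C$. The two regular invariant sets of [1] thus have no neighborhood, uniform over matrices of unit norm, that is free of chaos.

The horseshoes are saddle sets, and we make no claim about typical initial weights. The matrices for which they are obtained depend on $\delta$. Whether horseshoes accumulate on the orthonormal weights for a single fixed $C$ is not settled here.
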